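# Learn-As-you-GO (LAGO) Trials Whose Interventions Do Not Converge: Asymptotically Normal Estimation and the Exact Worst Case of the Pooled Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Learn-As-you-GO (LAGO) trial, earlier outcomes determine the intervention packages of later stages. Bing, Spiegelman, Nevo and Lok (2023) proved that the pooled estimator of the intervention effects is asymptotically normal if the packages converge to fixed limits, the outcomes are bounded, and the error distribution does not depend on the package. We remove all three assumptions. First, we give a closed-form estimator whose standardized error vector is asymptotically standard normal under every adaptation rule, provided the first stage identifies the model. The estimator uses a forecast of the later stages. It keeps the root-$n$ rate when the forecast is wrong, and it is at least as efficient as the pooled estimator when the forecast is right. Second, we find the exact largest asymptotic rejection probability of the pooled Wald test. With $K$ stages, $d$ parameters and $q$ restrictions, it is the value of a one-dimensional recursion, and it lies between the chi-squared tails with $(K-1)(d-1)+q$ and $(K-1)d+q$ degrees of freedom. We derive tests, confidence sets and confidence bands that are valid under every rule.

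## 1. Introduction

Implementation trials test packages with several components, and the doses chosen at the outset often prove inadequate. The LAGO design lets investigators revise the package between stages and still use all outcomes in the final analysis. Nevo, Lok and Spiegelman (2021) developed it for binary outcomes. Bing, Spiegelman, Nevo and Lok (2023), hereafter BSNL, treated continuous outcomes under a generalized linear model. They proved that the estimator pooling all stages is consistent and asymptotically normal. Bing, Spiegelman and Lok (2025) added a power goal to the design.

BSNL assume that each recommended package converges in probability to a fixed limit. Their own rule need not have this property. Under a linear cost it ranks the components by estimated effect per dollar. If two components are tied, or differ by about one standard error, the ranking stays random however large the trial is. Convergence is also hard to justify when a committee revises the package. BSNL further assume bounded outcomes and an error distribution that does not depend on the package. The latter is doubtful when the outcome is a proportion.

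The general literature on adaptive experiments does not close this gap. Normality of pooled estimators rests on stability of the design (Lai and Wei, 1982), at least in the direction of interest (Shen et al., 2026). Batched least squares (Zhang, Janson and Murphy, 2020) needs every stage to identify the parameter, which fails when all treated centers in a stage receive the same multi-component package. Adaptive weighting (Hadad et al., 2021; Zhang, Janson and Murphy, 2021; Leiner et al., 2026) needs known randomization probabilities, whereas LAGO doses are usually not randomized. Online debiasing (Deshpande et al., 2018; Khamaru et al., 2021) restores normality in linear models at the price of a larger variance. Ramdas and Martinez-Taboada (2026) construct asymptotically efficient confidence sets with finite-sample coverage, including for adaptive linear regression with a known sub-Gaussian constant. Under general adaptation their guarantee is a coverage bound rather than a limit law.

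This article extends the main theorems of BSNL in two ways.

1. We construct an estimator that is asymptotically normal under every rule and loses no efficiency when the trial follows a forecast (Theorem 2). Fixing weights in advance is the idea behind the scalar combination tests of Cui, Hung and Wang (1999) and Lehmacher and Wassmer (1999). Our contribution is a vector version that allows singular stages, with a choice of signs that keeps the estimating equations invertible.

2. We determine the exact worst case of the pooled Wald test (Theorems 3 and 4). The BSNL limit law is the case of one round of adaptation. Proschan and Hunsberger (1995) solved the corresponding problem for one parameter and one change of sample size, and Graf and Bauer (2011) also allowed the allocation ratio to change. Growth of the worst-case error in higher dimensions was shown by Khamaru et al. (2021), Lattimore (2023) and Chen et al. (2026). We use their device of sampling orthogonally to the current error. What is new is the exact value for every number of stages, dimension and hypothesis.

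Section 2 states the assumptions and Section 3 defines the estimators. Section 4 gives the theorems and outlines their proofs. Sections 5 and 6 turn them into tests and confidence sets. Section 7 gives a numerical illustration and Section 8 discusses limitations. Full proofs are in the Appendix.

## 2. Setting, notation, and assumptions

The trial has $K$ stages and $J$ centers, numbered in order of stage. Center $j$ takes part in stage $k(j)$, and the first $J_1$ centers form stage 1. Center $j$ has characteristics $z_j$, implements the package $A_j\in\mathbb R^P$, and records outcomes $Y_{1j},\dots,Y_{n_jj}$. Put
$$D_j=(1,A_j^T,z_j^T)^T\in\mathbb R^d,\qquad \beta=(\beta_0,\beta_1^T,\beta_2^T)^T,$$
and let $\beta^*$ be the true parameter. The link function is $g$, with inverse $\mu$.

Let $\mathcal F_0\subset\dots\subset\mathcal F_K$ be $\sigma$-fields. Here $\mathcal F_k$ contains the outcomes of the first $k$ stages and everything that determines the design of stage $k+1$, including randomization, expert opinion and adherence.

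We consider a sequence of trials indexed by $n$, which is the total sample size when that is fixed. The numbers $K,J,d$ and the link do not change with $n$. The rule, the error distributions and $\beta^*$ may change, so near ties are covered.

**Assumption 1.** $D_j$ and $n_j$ are $\mathcal F_{k(j)-1}$-measurable. Given $\mathcal F_{k-1}$, the stage $k$ outcomes are independent, and those of center $j$ are identically distributed with mean $\mu(\eta_j)$, where $\eta_j=D_j^T\beta^*$. The function $\mu$ has a continuous positive derivative on an open interval $\mathcal I$. All $\eta_j$ lie in a fixed compact subset of $\mathcal I$.

**Assumption 2.** Let $\epsilon_{ij}=Y_{ij}-\mu(\eta_j)$. For constants $\sigma_0>0$, $0<\delta\le1$ and $C_0<\infty$,
$$\sigma_j^2:=E(\epsilon_{ij}^2\mid\mathcal F_{k(j)-1})\ge\sigma_0^2,\qquad E(|\epsilon_{ij}|^{2+\delta}\mid\mathcal F_{k(j)-1})\le C_0 .$$

**Assumption 3.** There are constants $m_n\to\infty$ with $n_j\ge m_n$ for all $j$. With probability tending to one, $D_1,\dots,D_J$ span $\mathbb R^d$.

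A decreasing link is handled by replacing $g$ with $-g$. Sample sizes may be chosen adaptively, and the design may be arbitrarily close to collinear.

Write $|v|$ for the Euclidean norm, $v^{\otimes2}=vv^T$, and $\Pi_E$ for orthogonal projection onto $E$. Define
$$b_j=\sqrt{n_j}\,\mu'(\eta_j)D_j,\qquad H=\sum_j b_j^{\otimes2}.$$

**Definition 1.** The trial has *at most $r$ rounds* if its stages can be split into $r$ fixed consecutive blocks with the following property. For each $j$ there are $b_j^\circ$ and $\sigma_j^\circ$, measurable at the start of the block containing center $j$, such that
$$H^{-1/2}(b_j-b_j^\circ)\xrightarrow{P}0,\qquad \sigma_j-\sigma_j^\circ\xrightarrow{P}0 .$$
We then put $H^\circ=\sum_j(b_j^\circ)^{\otimes2}$ and $V^\circ=\sum_j(\sigma_j^\circ b_j^\circ)^{\otimes2}$.

**Remark 1.** Every trial has at most $K$ rounds. The trials of BSNL, with nondegenerate errors and the nonsingular limiting design that their variance formula requires, satisfy Assumptions 1–3 and have one round. To see this, take $b_j^\circ$ to be $\sqrt n$ times the limit of $b_j/\sqrt n$.

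## 3. Estimating $\beta$ and the optimal intervention package

The *pooled estimator* $\hat\beta$ minimizes $\sum_{i,j}\{Y_{ij}-\mu(D_j^T\beta)\}^2$ over those $\beta$ with all $D_j^T\beta\in\mathcal I$. It solves the estimating equations of BSNL,
$$\sum_j n_j\,\mu'(D_j^T\beta)\,D_j\,\{\bar Y_j-\mu(D_j^T\beta)\}=0, \tag{1}$$
where $\bar Y_j$ is the mean outcome in center $j$. Its sandwich covariance is $\hat\Sigma=\hat H^{-1}\hat V\hat H^{-1}$, with $\hat H=\sum_j\hat b_j^{\otimes2}$, $\hat V=\sum_j\hat\sigma_j^2\hat b_j^{\otimes2}$ and
$$\hat b_j=\sqrt{n_j}\,\mu'(D_j^T\hat\beta)D_j,\qquad \hat\sigma_j^2=n_j^{-1}\sum_i\{Y_{ij}-\mu(D_j^T\hat\beta)\}^2 .$$

Our second estimator uses the center means on the link scale, as in Berkson (1944). Let $S_j$ be the sample standard deviation in center $j$, and put
$$w_j=\sqrt{n_j}\,\mu'(\eta_j)/\sigma_j,\qquad \hat w_j=\sqrt{n_j}\,\mu'(g(\bar Y_j))/S_j .$$
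If $S_j=0$ or $\bar Y_j\notin\mu(\mathcal I)$, set $\hat w_j=1$ and $g(\bar Y_j)=0$. This event has vanishing probability. Before the trial, choose a forecast $h_j$ of each vector $w_jD_j$.

**Assumption 4.** The $h_j$ are $\mathcal F_0$-measurable. For $j\le J_1$, $h_j=w_j^\circ D_j$ with $w_j^\circ>0$. The vectors $D_1,\dots,D_{J_1}$ span $\mathbb R^d$.

The forecast need not be accurate. The spanning condition is already needed by any rule that estimates $\beta$ from stage 1.

Define signs $s_j$ and matrices $M_j$ recursively. Start from $M_0=0$, use the convention $\operatorname{sign}(0)=1$, and set
$$s_j=\begin{cases}1,& j\le J_1,\\ \operatorname{sign}(D_j^TM_{j-1}^{-1}h_j),& j>J_1,\end{cases}\qquad M_j=M_{j-1}+s_j\hat w_j\,h_jD_j^T .$$
The matrix $M_{J_1}$ is positive definite. For $j>J_1$, the matrix determinant lemma gives
$$\det M_j=\bigl(1+\hat w_j|D_j^TM_{j-1}^{-1}h_j|\bigr)\det M_{j-1}\ \ge\ \det M_{j-1}. \tag{2}$$
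Hence $M=M_J$ is invertible whatever packages are used. Without the signs, the factor in (2) could vanish.

The *anchored estimator* and its covariance estimate are
$$\tilde\beta=M^{-1}\sum_j s_j\hat w_j\,h_j\,g(\bar Y_j),\qquad \tilde\Sigma=M^{-1}FM^{-T},\qquad\text{where } F=\sum_jh_j^{\otimes2}. \tag{3}$$

An optimal package for characteristics $z$ minimizes a known cost over the feasible $x$ with $\mu\{(1,x^T,z^T)\beta^*\}\ge\theta$, where $\theta$ is the outcome goal. It is estimated by substituting either estimator for $\beta^*$. We do not assume that it is unique.

## 4. Asymptotic properties of $\hat\beta$ and $\tilde\beta$

**Theorem 1 (Consistency).** *Under Assumptions 1–3, $\hat\beta$ exists and solves (1) with probability tending to one, and*
$$(\hat\beta-\beta^*)^T\Bigl(\sum_jn_jD_j^{\otimes2}\Bigr)(\hat\beta-\beta^*)=O_P(1).$$
*In particular, $\hat\beta$ is consistent whenever the smallest eigenvalue of $\sum_jn_jD_j^{\otimes2}$ tends to infinity in probability.*

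**Theorem 2 (Asymptotic normality under every rule).** *Let Assumptions 1–4 hold.*

*(a) $F^{-1/2}M(\tilde\beta-\beta^*)\xrightarrow{D}N(0,I_d)$.*

*(b) The precision satisfies*
$$\tilde\Sigma^{-1}\succeq\sum_j(\hat w_jD_j)^{\otimes2}-\sum_j(\hat w_jD_j-s_jh_j)^{\otimes2}.$$
*If all $w_jD_j$ and $h_j$ are $O_P(\sqrt n)$ and $(\sum_{j\le J_1}w_j^\circ w_jD_j^{\otimes2})^{-1}=O_P(1/n)$, then $\tilde\Sigma=O_P(1/n)$ and $\tilde\beta-\beta^*=O_P(n^{-1/2})$.*

*(c) Suppose that, for each $j$, $w_jD_j/\sqrt n$ and $h_j/\sqrt n$ converge in probability to the same constant $v_j\ne0$, and that $v_1,\dots,v_{J_1}$ span $\mathbb R^d$. With $\Omega=\sum_jv_j^{\otimes2}$,*
$$\sqrt n(\tilde\beta-\beta^*)\xrightarrow{D}N(0,\Omega^{-1}),\qquad n\tilde\Sigma\xrightarrow{P}\Omega^{-1}.$$
*If the $\sigma_j$ also converge in probability to constants, then $\Omega^{-1}$ is at most the asymptotic covariance of $\hat\beta$. Equality holds when these constants are all equal.*

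The proof replaces the standardized center means by independent standard normal variables. Each sign $s_j$ is determined without the outcomes of center $j$, so the signed variables are still independent standard normal. They are then combined with weights fixed before the trial. The rate in (b) comes from (2).

The matrix $M$ in (a) may be correlated with the errors. A single coordinate of $\tilde\beta$ therefore need not be normal when the packages fail to converge. Section 6 gives valid intervals for such coordinates.

**Remark 2 (Obtaining a forecast).** Suppose that $\beta^*$ is fixed, the errors are i.i.d., the sample fractions have positive limits, and stage 1 has a fixed design of full rank. Suppose each later center implements $f_j(\text{current estimate})$, for a known function $f_j$ with values in a compact set of feasible packages.

Move the first $\lfloor\sqrt n\rfloor$ patients of each stage 1 center into $\mathcal F_0$, and compute estimates $\check\beta,\check\sigma$ from them. Let $\check D_j$ be $D_j$ in stage 1, and the regressor with package $f_j(\check\beta)$ afterwards. Take
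$$h_j=\sqrt{n_j}\,\mu'(\check D_j^T\check\beta)\check D_j/\check\sigma .$$
If the $f_j$ are continuous at $\beta^*$, Theorem 1 shows that (c) applies. Then $\tilde\beta$ has exactly the limit law that BSNL obtain for $\hat\beta$. At a tie, or if the investigators abandon the $f_j$, parts (a) and (b) still hold.

We next ask what happens to the pooled analysis itself. For a nonrandom $q\times d$ matrix $L$ of rank $q$, its Wald statistic is
$$W_L=\{L(\hat\beta-\beta^*)\}^T(L\hat\Sigma L^T)^{-1}L(\hat\beta-\beta^*).$$
For a bounded measurable function $\psi$ on $[0,\infty)$, define
$$(\mathcal T_q\psi)(t)=\sup_{0\le\rho\le1}E\,\psi\Bigl\{\bigl(\rho\sqrt t+\sqrt{1-\rho^2}\,Z\bigr)^2+\chi^2_{q-1}\Bigr\}. \tag{4}$$
Here $Z$ is standard normal and independent of the chi-squared variable, and $\chi_0^2=0$. Put
$$p_{r,d,q}(c)=\bigl(\mathcal T_d^{\,r-1}\mathcal T_q\mathbf 1_{(c,\infty)}\bigr)(0).$$

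**Theorem 3 (The pooled estimator under every rule).** *Let Assumptions 1–3 hold, and let the trial have at most $r$ rounds. For every $c>0$,*
$$\limsup_{n\to\infty}P(W_L>c)\le p_{r,d,q}(c).$$
*If $r=1$, then $(V^\circ)^{-1/2}H^\circ(\hat\beta-\beta^*)\xrightarrow{D}N(0,I_d)$ and $W_L\xrightarrow{D}\chi_q^2$.*

By Remark 1, the case $r=1$ contains Theorem 2 of BSNL. That case is close to classical stability results, and the new content is in $r>1$.

For the proof, we show that $W_L$ is asymptotically the squared length of the projection of a Gaussian vector onto an adaptively chosen subspace. In each round, only one direction of the new subspace can inherit error from earlier rounds. The other directions contribute fresh chi-squared noise. The choice of an entire design matrix thus reduces to the scalar $\rho$ in (4).

The bound cannot be lowered, even if sample sizes are fixed and only one component is adapted.

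**Theorem 4 (Sharpness).** *Fix $K\ge2$, the link, $\beta^*$, $L$, and a distribution for i.i.d. centered errors satisfying Assumption 2. Let each stage have $d$ centers. Fix all their regressors except the first package component, at the same values in every stage, so that they form a $d\times(d-1)$ matrix of full column rank. Let the first component range over an open interval containing a point $a^\circ$ at which all linear predictors lie in $\mathcal I$.*

*For every $c>0$ and $e>0$, there are integers $N_1,\dots,N_K$ and a randomized rule for the first component such that, with $n_j=mN_{k(j)}$, Assumptions 1–3 hold and*
$$\liminf_{m\to\infty}P(W_L>c)\ge p_{K,d,q}(c)-e .$$

The rule sets each dose near the value at which the interim fit agrees with the true mean. The next stage then preserves the existing error and adds new error in the remaining directions. With bounded errors, this trial satisfies every assumption of BSNL except convergence of the packages.

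**Proposition 1.** *Let $\nu=(r-1)(d-1)+q$. The function $p_{r,d,q}$ is continuous on $(0,\infty)$, and*
$$P(\chi^2_\nu>c)\le p_{r,d,q}(c)\le P(\chi^2_{\nu+r-1}>c).$$
*As $\nu\to\infty$, $p_{r,d,q}(c)=P(\chi^2_\nu>c)+O(\nu^{-1/2}\log\nu)$, uniformly in $c$, $r$, $q$ and $d\ge2$.*

**Remark 3 (Efficiency cannot hold at every design).** Consider any estimator and covariance estimate that differ from $(\hat\beta,\hat\Sigma)$ by $o_P(n^{-1/2})$ and $o_P(1/n)$ under every fixed design. Appendix E shows that they inherit the conclusion of Theorem 4 for $K=2$. No method can therefore reproduce the pooled analysis on all fixed designs and have a chi-squared Wald statistic under all rules. This is why Theorem 2(c) singles out a forecast.

## 5. Hypothesis testing

Let $c_{r,d,q}(\alpha)$ be the smallest $c$ with $p_{r,d,q}(c)\le\alpha$. To test $H_0:\beta_1=0$, let $L$ select the $P$ package effects. By Theorem 3, the pooled Wald test with critical value $c_{K,d,P}(\alpha)$ has asymptotic level at most $\alpha$ under every rule. By Theorem 4, no smaller constant has this property. If the trial is known to have at most $r$ rounds, $K$ may be replaced by $r$.

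Alternatively, one can reject when the set $CS_L$ of Section 6 excludes $0$. This test is also valid under every rule, and it is close to the efficient Wald test when the forecast is right. The two-sample tests of BSNL rest on a separate argument and are not affected by Theorem 4.

## 6. Confidence sets and confidence bands

Put $R(\beta)=F^{-1/2}M(\tilde\beta-\beta)$, and let $\Pi_L$ project onto the column space of $F^{-1/2}L^T$. Write $\chi^2_{q,u}$ for the $u$-quantile of $\chi_q^2$. For $0<\gamma\le\alpha/2$, define
$$CS_L=\bigl\{L\beta:\ |\Pi_LR(\beta)|^2\le\chi^2_{q,1-\alpha+\gamma},\ \ |R(\beta)|^2\le\chi^2_{d,1-\gamma}\bigr\}.$$

**Corollary 1.** *Let Assumptions 1–4 hold.*

*(a) With probability tending to $1-\alpha$, the intervals*
$$D^T\tilde\beta\pm\bigl(\chi^2_{d,1-\alpha}\,D^T\tilde\Sigma D\bigr)^{1/2}$$
*cover $D^T\beta^*$ simultaneously for all $D\in\mathbb R^d$.*

*(b) $\liminf_n P(L\beta^*\in CS_L)\ge1-\alpha$. For fixed $L$, the diameter of $CS_L$ is $O_P(n^{-1/2})$ under the conditions of Theorem 2(b). Under those of Theorem 2(c), $CS_L$ is within Hausdorff distance $o_P(n^{-1/2})$ of the level $1-\alpha+\gamma$ Wald ellipsoid with center $L\tilde\beta$ and covariance $L\Omega^{-1}L^T/n$.*

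For $q=1$, $\alpha=0.05$ and $\gamma=0.001$, protection against every rule changes the multiplier from 1.96 to 1.97 when the forecast is right.

Applying $\mu$ to the intervals in (a) gives bands for the mean outcome under all packages, with the same Scheffé constant as in BSNL. The set $\{x:g(\theta)\in CS_{(1,x^T,z^T)}\}$ covers any given optimal package that meets the goal with equality, with asymptotic probability at least $1-\alpha$. Using the bands in place of $CS_L$ covers all such packages at once, which is useful at a tie.

## 7. Illustrative example: the dimensions of the BetterBirth study

The BetterBirth analysis in BSNL has $K=3$ stages and $d=4$ parameters. The table evaluates the bounds of Proposition 1 for nominal 5% pooled Wald procedures, rounding outward.

| Target | $\nu$ | Usual critical value | Worst-case error rate | Smallest valid critical value |
|---|---|---|---|---|
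| One coefficient ($q=1$) | 7 | 3.84 | 0.79–0.93 | 14.0–17.0 |
| Both package effects ($q=2$) | 8 | 5.99 | 0.64–0.82 | 15.5–18.4 |
| All coefficients ($q=4$) | 10 | 9.49 | 0.48–0.67 | 18.3–21.1 |

These are worst cases over all trials of these dimensions, and they say nothing against the actual BetterBirth findings. For the anchored estimator, the usual value 9.49 in the last row is asymptotically exact under every rule.

## 8. Discussion

Valid LAGO inference does not require the packages to converge. Investigators who keep the pooled estimator can use the critical values of Section 5, which cannot be improved without restricting the trial. Those who record a forecast can use the anchored estimator, for which a wrong forecast costs precision but not coverage. The forecast and the ordering of the centers must be fixed in advance.

Like BSNL, we assume a fixed number of large centers, a correct mean model and no random center effects. We have not studied finite-sample performance. The least favorable rule is tuned to the true parameter and uses rapidly growing stages. For a given sequence of stage sizes the worst case may be considerably smaller, and we leave its value open.

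## References

Berkson, J. (1944). Application of the logistic function to bio-assay. *J. Amer. Statist. Assoc.* 39, 357–365.

Bing, A., Spiegelman, D. and Lok, J. J. (2025). Learn-As-you-GO (LAGO) trials: Optimizing trials for effectiveness and power to prevent failed trials. arXiv:2509.11479.

Bing, A., Spiegelman, D., Nevo, D. and Lok, J. J. (2023). Learn-As-you-GO (LAGO) trials: Optimizing treatments and preventing trial failure through ongoing learning. arXiv:2307.06552.

Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

Cui, L., Hung, H. M. J. and Wang, S.-J. (1999). Modification of sample size in group sequential clinical trials. *Biometrics* 55, 853–857.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*. arXiv:1712.06695.

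Graf, A. C. and Bauer, P. (2011). Maximum inflation of the type 1 error rate when sample size and allocation rate are adapted in a pre-planned interim look. *Stat. Med.* 30, 1637–1647.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci. USA* 118. arXiv:1911.02768.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics* 55, 1286–1290.

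Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Nevo, D., Lok, J. J. and Spiegelman, D. (2021). Analysis of "Learn-As-you-GO" (LAGO) studies. *Ann. Statist.* 49, 793–819.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Proschan, M. A. and Hunsberger, S. A. (1995). Designed extension of studies based on conditional power. *Biometrics* 51, 1315–1324.

Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

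Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *NeurIPS*. arXiv:2002.03217.

Zhang, K. W., Janson, L. and Murphy, S. A. (2021). Statistical inference with M-estimators on adaptively collected data. *NeurIPS*.

## Appendix A. Overview of the Appendix

Appendix B gives a Gaussian approximation and proves Theorem 1. Appendix C treats the anchored estimator. Appendix D proves the upper bound for the pooled estimator, and Appendix E proves its sharpness.

## Appendix B. Gaussian approximation and proof of Theorem 1

Put $Z_j=\sqrt{n_j}\{\bar Y_j-\mu(\eta_j)\}/\sigma_j$. Let $U_1,\dots,U_J$ be independent uniform variables on $(0,1)$, independent of the trial. Let $\mathcal G_j$ be generated by $\mathcal F_{k(j)-1}$ together with the outcomes and uniforms of the centers $l<j$. These $\sigma$-fields increase with $j$.

**Lemma 1.** *Under Assumptions 1–3 there are variables $\xi_j$ such that $\xi_j$ is standard normal given $\mathcal G_j$, is $\mathcal G_l$-measurable for $l>j$, and satisfies $Z_j-\xi_j=o_P(1)$. Moreover, $n_j^{-1}\sum_i\epsilon_{ij}^2-\sigma_j^2=o_P(1)$.*

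*Proof.* Let $\Phi_j$ be the conditional distribution function of $Z_j$ given $\mathcal F_{k(j)-1}$. By Assumption 1 it is also the conditional distribution function given $\mathcal G_j$. Define $\xi_j$ by the randomized probability integral transform,
$$\Phi(\xi_j)=(1-U_j)\Phi_j(Z_j-)+U_j\Phi_j(Z_j), \tag{5}$$
where $\Phi$ is the standard normal distribution function. The right side is uniform given $\mathcal G_j$, so $\xi_j$ has the stated law and measurability.

The Berry–Esseen bound for $2+\delta$ moments (Petrov, 1995, Chapter 5), applied conditionally, gives
$$\sup_x|\Phi_j(x)-\Phi(x)|\le C\,C_0\,\sigma_0^{-2-\delta}m_n^{-\delta/2}$$
for an absolute constant $C$. The same bound holds for $|\Phi(\xi_j)-\Phi(Z_j)|$. Since $\xi_j$ is tight, $Z_j-\xi_j=o_P(1)$.

For independent centered variables and $1\le p\le2$, we have $E|\sum_i X_i|^p\le2\sum_iE|X_i|^p$ (von Bahr and Esseen, 1965). Applying this conditionally to $X_i=\epsilon_{ij}^2-\sigma_j^2$ with $p=1+\delta/2$ proves the last claim. ∎

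**Proof of Theorem 1.** Up to a term free of $\beta$, the criterion is
$$Q(\beta)=\sum_jn_j\{\bar Y_j-\mu(D_j^T\beta)\}^2 .$$
The $\sigma_j$ are bounded by Assumption 2, so $Q(\beta^*)=\sum_j\sigma_j^2Z_j^2=O_P(1)$. Every $\beta$ with $Q(\beta)\le Q(\beta^*)$ satisfies
$$\sqrt{n_j}\,|\mu(D_j^T\beta)-\mu(\eta_j)|\le2Q(\beta^*)^{1/2}\quad\text{for all } j. \tag{6}$$

Choose a compact interval $\mathcal I'\subset\mathcal I$ whose interior contains the compact set of Assumption 1. By (6) and strict monotonicity of $\mu$, with probability tending to one every such $\beta$ has all $D_j^T\beta\in\mathcal I'$. When the $D_j$ also span $\mathbb R^d$, the sublevel set is compact. A minimizer then exists, and it solves (1) because the domain is open.

Finally, $\mu'$ is bounded away from zero on $\mathcal I'$. Hence (6) gives $\sqrt{n_j}\,D_j^T(\hat\beta-\beta^*)=O_P(1)$ for each $j$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

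**Proof of Theorem 2.** (a) Lemma 1 gives $S_j/\sigma_j\xrightarrow{P}1$ and $g(\bar Y_j)-\eta_j\xrightarrow{P}0$. The mean value theorem and uniform continuity of $\mu'$ on $\mathcal I'$ then give
$$\hat w_j/w_j=1+o_P(1),\qquad \hat w_j\{g(\bar Y_j)-\eta_j\}=\xi_j+o_P(1).$$
By (3), $M(\tilde\beta-\beta^*)=\sum_js_jh_j\hat w_j\{g(\bar Y_j)-\eta_j\}$. Since $|F^{-1/2}h_j|\le1$,
$$R(\beta^*)=\sum_jF^{-1/2}h_j\,s_j\xi_j+o_P(1). \tag{7}$$

The sign $s_j$ is $\mathcal G_j$-measurable, so $s_j\xi_j$ is standard normal given $\mathcal G_j$. By successive conditioning, $s_1\xi_1,\dots,s_J\xi_J$ are independent standard normal variables, independent of $\mathcal F_0$. The $h_j$ are $\mathcal F_0$-measurable. The sum in (7) is therefore exactly $N(0,I_d)$ given $\mathcal F_0$.

(b) Let $X$ and $G$ be the $J\times d$ matrices with rows $\hat w_jD_j^T$ and $s_jh_j^T$. Then $M=G^TX$ and $F=G^TG$. If $\Pi$ projects onto the column space of $G$,
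$$\tilde\Sigma^{-1}=X^T\Pi X=X^TX-(X-G)^T(I-\Pi)(X-G)\succeq X^TX-(X-G)^T(X-G).$$

Under the stated rate conditions, $M/n$ and $F/n$ are $O_P(1)$. By (2),
$$1/\det(M/n)\le1/\det(M_{J_1}/n)=O_P(1).$$
Cramer's rule gives $(M/n)^{-1}=O_P(1)$. Both rates now follow from (3) and (a).

(c) We use induction on $j$. First, $M_{J_1}/n\xrightarrow{P}\sum_{l\le J_1}v_l^{\otimes2}$. Suppose that $j>J_1$ and $M_{j-1}/n\xrightarrow{P}\sum_{l<j}v_l^{\otimes2}$. Then
$$\hat w_jD_j^TM_{j-1}^{-1}h_j\xrightarrow{P}v_j^T\Bigl(\sum_{l<j}v_l^{\otimes2}\Bigr)^{-1}v_j>0 .$$
So $P(s_j=1)\to1$, and the induction continues. Thus $M/n$ and $F/n$ both converge to $\Omega$, and (a) gives the limit law.

If $\sigma_j\xrightarrow{P}\bar\sigma_j$, then $b_j/\sqrt n\xrightarrow{P}\bar\sigma_jv_j$. By the case $r=1$ of Theorem 3, the asymptotic covariance of $\hat\beta$ is $\bar H^{-1}\bar V\bar H^{-1}$, where $\bar H=\sum_j\bar\sigma_j^2v_j^{\otimes2}$ and $\bar V=\sum_j\bar\sigma_j^4v_j^{\otimes2}$. Now
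$$\begin{pmatrix}\Omega&\bar H\\ \bar H&\bar V\end{pmatrix}=\sum_j\begin{pmatrix}v_j\\ \bar\sigma_j^2v_j\end{pmatrix}^{\otimes2}\succeq0 .$$
Taking a Schur complement gives $\bar H^{-1}\bar V\bar H^{-1}\succeq\Omega^{-1}$. Equality for a common $\bar\sigma_j$ is immediate. ∎

**Proof of Corollary 1.** We have $|R(\beta^*)|^2=(\tilde\beta-\beta^*)^T\tilde\Sigma^{-1}(\tilde\beta-\beta^*)$. By the Cauchy–Schwarz inequality and its equality case, the event in (a) is $\{|R(\beta^*)|^2\le\chi^2_{d,1-\alpha}\}$. This proves (a).

The projection $\Pi_L$ is $\mathcal F_0$-measurable, so (7) gives $|\Pi_LR(\beta^*)|^2\xrightarrow{D}\chi^2_q$. A union bound gives the coverage in (b).

The set $CS_L$ consists of the points $L\tilde\beta-LM^{-1}F^{1/2}u$ with $|\Pi_Lu|^2\le\chi^2_{q,1-\alpha+\gamma}$ and $|u|^2\le\chi^2_{d,1-\gamma}$. Under the conditions of Theorem 2(b), $M^{-1}F^{1/2}=O_P(n^{-1/2})$, which bounds the diameter. Under those of Theorem 2(c),
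$$LM^{-1}F^{1/2}=LF^{-1/2}+o_P(n^{-1/2})=LF^{-1/2}\Pi_L+o_P(n^{-1/2}).$$
Since $\gamma\le\alpha/2$, we have $\chi^2_{d,1-\gamma}\ge\chi^2_{q,1-\alpha+\gamma}$. The second constraint therefore does not restrict $\Pi_Lu$, and the last claim follows. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

### D.1. Reduction to a projection

Let $\xi=(\xi_1,\dots,\xi_J)$ and $c_j=\sigma_j^\circ b_j^\circ$. Define
$$\Delta=(H^\circ)^{-1}\sum_jc_j\xi_j,\qquad E_L=\bigl\{(c_j^T(H^\circ)^{-1}L^Tu)_{j\le J}:u\in\mathbb R^q\bigr\},$$
using a pseudoinverse if $H^\circ$ is singular.

**Lemma 2.** *Under the conditions of Theorem 3,*
$$H^{1/2}(\hat\beta-\beta^*-\Delta)=o_P(1),\qquad W_L=|\Pi_{E_L}\xi|^2+o_P(1).$$
*This holds for any variables $\xi_j$ with $Z_j-\xi_j=o_P(1)$.*

*Proof.* By Theorem 1, $D_j^T\hat\beta-\eta_j=o_P(1)$. With scalar $o_P(1)$ terms, it follows that $\hat b_j=\{1+o_P(1)\}b_j$, that $\hat\sigma_j^2=\sigma_j^2+o_P(1)$, and that
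$$\sqrt{n_j}\{\bar Y_j-\mu(D_j^T\hat\beta)\}=\sigma_jZ_j-\{1+o_P(1)\}b_j^T(\hat\beta-\beta^*).$$
Put $\bar b_j=H^{-1/2}b_j$, so that $\sum_j\bar b_j^{\otimes2}=I_d$. Substitution into (1) and into the definition of $\hat\Sigma$ gives
$$H^{1/2}(\hat\beta-\beta^*)=\sum_j\sigma_j\bar b_j\xi_j+o_P(1),\qquad H^{1/2}\hat\Sigma H^{1/2}=\sum_j\sigma_j^2\bar b_j^{\otimes2}+o_P(1).$$
By Definition 1, the same expansions hold with $\Delta$ in place of $\hat\beta-\beta^*$ and $\Sigma^\circ=(H^\circ)^{-1}V^\circ(H^\circ)^{-1}$ in place of $\hat\Sigma$. This proves the first claim.

The leading vector is $O_P(1)$, and the leading matrix is at least $\sigma_0^2I_d$. Writing $v=H^{1/2}u$ with $|u|=1$, we obtain
$$\sup_{v\ne0}\left|\frac{\{v^T(\hat\beta-\beta^*)\}^2}{v^T\hat\Sigma v}-\frac{(v^T\Delta)^2}{v^T\Sigma^\circ v}\right|=o_P(1).$$
Over the row space of $L$, the supremum of the first ratio is $W_L$ and that of the second is $|\Pi_{E_L}\xi|^2$. ∎

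### D.2. One round of adaptation

**Lemma 3.** *Let $E_-$ be a subspace of $\mathbb R^m$, and let $E\subset E_-\oplus\mathbb R^{m'}$ be a subspace of dimension at most $q$. Fix $u\in\mathbb R^m$, put $t=|\Pi_{E_-}u|^2$, and let $\xi'\sim N(0,I_{m'})$. For every bounded nondecreasing $\psi$, the expectation of $\psi\{|\Pi_E(u,\xi')|^2\}$ is at most $(\mathcal T_q\psi)(t)$.*

*Proof.* Write $\Pi_{E_-}u=\sqrt t\,u_0$ with $|u_0|\le1$. The linear map $\phi(y,y')=(u_0^Ty,y')$ is a contraction into $\mathbb R\oplus\mathbb R^{m'}$. For $(y,y')\in E$,
$$\langle(y,y'),(u,\xi')\rangle=\langle\phi(y,y'),(\sqrt t,\xi')\rangle .$$
Taking the supremum over the unit ball of $E$ gives
$$|\Pi_E(u,\xi')|\le|\Pi_{\phi E}(\sqrt t,\xi')| .$$

Let $q'=\dim\phi E\le q$. The case $q'=0$ is trivial. Otherwise $\phi E$ has an orthonormal basis in which every vector but one has first coordinate zero. Write the remaining vector as $(\rho,y')$ with $0\le\rho\le1$. Then $|y'|^2=1-\rho^2$, and $(0,y')$ is orthogonal to the other basis vectors. Therefore $|\Pi_{\phi E}(\sqrt t,\xi')|^2$ is distributed as
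$$\bigl(\rho\sqrt t+\sqrt{1-\rho^2}\,Z\bigr)^2+\chi^2_{q'-1},$$
with independent terms. The claim follows because $q'\le q$ and $\psi$ is nondecreasing. ∎

**Lemma 4.** *If $\psi:[0,\infty)\to[0,1]$ is nondecreasing and lower semicontinuous, so is $\mathcal T_q\psi$. For each $e>0$, some measurable function $\rho(t)\in(0,1)$ attains the supremum in (4) to within $e$ for every $t$.*

*Proof.* Let $t\le t'$ and fix $\rho$. Apply Lemma 3 with $E_-=\mathbb R^2$ and $u=(\sqrt t,\sqrt{t'-t})$. Take $E\subset\mathbb R^2\oplus\mathbb R^q$ to be spanned by $(\rho,0,\sqrt{1-\rho^2},0,\dots,0)$ and the last $q-1$ coordinate vectors. The lemma shows that the expectation in (4) at $(\rho,t)$ is at most $(\mathcal T_q\psi)(t')$. This proves monotonicity.

By Fatou's lemma, that expectation is lower semicontinuous in $(\rho,t)$. Its supremum over $\rho$ is thus lower semicontinuous in $t$, and equals the supremum over rational $\rho\in(0,1)$. Let $\rho(t)$ be the first rational in a fixed enumeration that comes within $e$ of the supremum. ∎

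### D.3. Proof of Proposition 1

*Bounds.* For the lower bound, take $\rho=0$ in the first round and $\rho=1$ afterwards. For the upper bound, use $(\rho\sqrt t+\sqrt{1-\rho^2}Z)^2\le t+Z^2$ in every round.

*Continuity.* For $\lambda>0$, let $\psi^\lambda(t)=\psi(\lambda^2t)$. Let $\tau(\lambda)$ be the total variation distance between $N(0,I_d)$ and $N(0,\lambda^2I_d)$. Rescaling the noise in (4) shows that
$$|\mathcal T_q(\psi^\lambda)-(\mathcal T_q\psi)^\lambda|\le\tau(\lambda)\qquad\text{for }0\le\psi\le1,\ q\le d .$$
Each $\mathcal T_q$ is nonexpansive in the supremum norm. Hence $|p_{r,d,q}(c/\lambda^2)-p_{r,d,q}(c)|\le r\tau(\lambda)$, which tends to zero as $\lambda\to1$.

*Large $\nu$.* We use an exponential moment, as Chen et al. (2026) do for scalar martingales. Put $a=\rho^2$ and $b=(1-\rho^2)/2$, so that $1-b=a+b$. The inequality $-\log(1-b)\le b/(1-b)$ gives
$$\log E\,e^{(\rho\sqrt t+\sqrt{1-\rho^2}Z)^2/4}=-\tfrac12\log(1-b)+\frac{at}{4(1-b)}\le\frac{at+2b}{4(a+b)}\le\frac{\max(t,2)}4 .$$

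Consider the chain $t_0=0,t_1,\dots,t_r$ generated by the steps in (4) under any measurable choices $\rho_k(t_{k-1})$. Let $X_k$ be the sum of the chi-squared terms added in the first $k$ steps. The last display yields
$$Ee^{(t_k-X_k)/4}\le Ee^{(t_{k-1}-X_{k-1})/4}+e^{1/2}Ee^{-X_{k-1}/4}.$$
Here $Ee^{-X_{k-1}/4}=(2/3)^{(k-1)(d-1)/2}$. Since $d\ge2$, summing over $k$ gives
$$Ee^{(t_r-X_r)/4}\le1+\frac{e^{1/2}}{1-\sqrt{2/3}}<10 .$$

We have $X_r\sim\chi^2_{\nu-1}$. By Lemma 4, $p_{r,d,q}(c)$ is the supremum of $P(t_r>c)$ over these chains. Markov's inequality therefore gives, for $y>0$,
$$p_{r,d,q}(c)\le P(\chi^2_{\nu}>c-y)+10e^{-y/4}.$$
Take $y=2\log\nu$, and use that the density of $\chi^2_\nu$ is uniformly $O(\nu^{-1/2})$. ∎

### D.4. Proof of Theorem 3

For $\ell<r$, let $E_\ell$ be the space of vectors $(c_j^Tv)_j$, where $v\in\mathbb R^d$ and $j$ ranges over the centers of the first $\ell$ blocks. Put $E_r=E_L$. Let $t_\ell$ be the squared length of the projection of the corresponding subvector of $\xi$ onto $E_\ell$, and let $t_0=0$.

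Each $E_\ell$ is known at the start of block $\ell$. Its dimension is at most $d$, and at most $q$ when $\ell=r$. Its restriction to the earlier blocks lies in $E_{\ell-1}$. By Lemma 1, the $\xi_j$ of block $\ell$ are independent standard normal given $\mathcal G_{j_\ell}$, where $j_\ell$ is the first center of that block.

Define
$$\psi_r=\mathbf 1_{(c,\infty)},\qquad\psi_{r-1}=\mathcal T_q\psi_r,\qquad\psi_{\ell-1}=\mathcal T_d\psi_\ell\quad(1\le\ell<r). \tag{8}$$
These functions are nondecreasing by Lemma 4. Applied conditionally on $\mathcal G_{j_\ell}$, Lemma 3 gives $E\psi_\ell(t_\ell)\le E\psi_{\ell-1}(t_{\ell-1})$. Hence
$$P(|\Pi_{E_L}\xi|^2>c)\le\psi_0(0)=p_{r,d,q}(c)\qquad\text{for every }c>0.$$
Lemma 2 and the continuity in Proposition 1 give the bound for $W_L$.

Now let $r=1$. The $c_j$ are then $\mathcal F_0$-measurable, and $H^\circ$ and $V^\circ$ are invertible with probability tending to one. On that event, given $\mathcal F_0$,
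$$(V^\circ)^{-1/2}H^\circ\Delta\sim N(0,I_d),\qquad|\Pi_{E_L}\xi|^2\sim\chi_q^2 .$$
The matrix $(V^\circ)^{-1/2}H^\circ H^{-1/2}$ is $O_P(1)$, because its Gram matrix is $(H^{1/2}\Sigma^\circ H^{1/2})^{-1}$. Both limits follow from Lemma 2. ∎

## Appendix E. Proofs of Theorem 4 and Remark 3

Reorder the coordinates so that the adapted component comes last. For $i=1,\dots,d$, let $\omega_i$ be $\mu'$ evaluated at the true linear predictor of the $i$th center of a stage under dose $a^\circ$. Let $B$ be the $d\times(d-1)$ matrix whose $i$th row is $\omega_i$ times the fixed regressors of that center. Its first column is $(\omega_i)_i$. Let $y$ be a unit vector orthogonal to the columns of $B$.

For $\kappa>0$, let $\Gamma_\kappa$ be the identity matrix with its last column replaced by $(a^\circ,0,\dots,0,\kappa)^T$. By compactness, there is a sequence $\kappa\to0$ along which $\Gamma_\kappa\ker L$ converges to a subspace $\mathcal N$ of dimension $d-q$.

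**Step 1: a Gaussian design.** Let $\xi^{(1)},\dots,\xi^{(K)}$ be independent $N(0,I_d)$ vectors. Give stage $k$ the design matrix $\sqrt{N_k}\,[B,u_k]$, starting with $N_1=1$ and $u_1=y$. Let $X_k$ stack the first $k$ of these matrices. Let $\zeta_k$ be the least squares coefficient of $(\xi^{(1)},\dots,\xi^{(k)})$ on $X_k$, and put $t_k=|X_k\zeta_k|^2$.

Split each $v\in\mathbb R^d$ as $(v',v'')$, where $v''$ is the last coordinate. For $\rho=\rho(t_k)\in(0,1)$ and $N=N_{k+1}$, set
$$\tau=\frac{\sqrt{t_k(1-\rho^2)}}{\rho},\qquad u_{k+1}=\frac{N^{-1/2}\tau y-B\zeta_k'}{\zeta_k''}.$$
This is almost surely well defined, by induction. If $[B,u_k]$ is invertible, then $\zeta_k$ has a nondegenerate normal law given the earlier stages. So almost surely $\zeta_k''\ne0$, $t_k>0$ and $\zeta_k\notin\mathcal N$. In turn, $[B,u_{k+1}]$ is invertible.

By construction, $X_{k+1}\zeta_k=(X_k\zeta_k,\tau y)$. The unit vector in this direction is
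$$\bigl(\rho X_k\zeta_k/\sqrt{t_k},\ \sqrt{1-\rho^2}\,y\bigr), \tag{9}$$
which does not depend on $N$. For every $v\in\mathbb R^d$, as $N\to\infty$,
$$N^{-1/2}X_{k+1}v\to(0,\Lambda v),\qquad\text{where }\Lambda v=B(v'-v''\zeta_k'/\zeta_k'').$$
The map $\Lambda$ has kernel $\operatorname{span}(\zeta_k)$ and range $y^\perp$. The column space of $X_{k+1}$ therefore converges to the orthogonal sum of the line through (9) and $\{0\}\oplus y^\perp$. Almost surely,
$$t_{k+1}\to\bigl(\rho\sqrt{t_k}+\sqrt{1-\rho^2}\,y^T\xi^{(k+1)}\bigr)^2+|\Pi_{y^\perp}\xi^{(k+1)}|^2. \tag{10}$$
Given the earlier stages, this limit has the law that appears in $\mathcal T_d$.

At the last stage, write $\xi$ for the full noise vector and consider
$$t_K^*=t_K-|\Pi_{X_K\mathcal N}\xi|^2 .$$
Since $\zeta_{K-1}\notin\mathcal N$, the map $\Lambda$ is injective on $\mathcal N$. So $X_K\mathcal N$ converges to $\{0\}\oplus\Lambda\mathcal N$, where $\Lambda\mathcal N$ is a $(d-q)$-dimensional subspace of $y^\perp$ known before stage $K$. The limit of $t_K^*$ is thus (10) with $d-q$ degrees of freedom removed from the last term. This is the law that appears in $\mathcal T_q$.

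**Step 2: choosing the controls and stage sizes.** Take the functions (8) with $r=K$, and fix $e'>0$. Since $t_1\sim\chi_d^2$ and $\psi_1$ is nondecreasing,
$$E\psi_1(t_1)=\psi_0(0)=p_{K,d,q}(c).$$

Suppose that stages $1,\dots,k$ have been constructed. Choose $\rho(\cdot)$ by Lemma 4, applied to $\psi_{k+1}$ with tolerance $e'$. Step 1, lower semicontinuity and Fatou's lemma give
$$\liminf_{N\to\infty}E\psi_{k+1}(t_{k+1})\ge E\psi_k(t_k)-e',$$
with $t_K^*$ in place of $t_K$ at the last stage. Fix a nonrandom integer $N_{k+1}$ that loses at most a further $e'$. After $K-1$ steps,
$$P(t_K^*>c)\ge p_{K,d,q}(c)-2(K-1)e'.$$

**Step 3: the trial.** Take $n_j=mN_{k(j)}$. After each stage, the rule computes the $\xi_j$ of that stage by (5), using its own uniform variables. The errors are i.i.d., so these $\xi_j$ are exactly independent standard normal for every $m$, and $Z_j-\xi_j=o_P(1)$.

The rule computes $u_k$ from the earlier $\xi_j$ as in Step 1. It gives the $i$th center of stage $k$ the dose
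$$a^\circ+\kappa u_{k,i}/\omega_i .$$
If this falls outside a fixed small compact neighborhood of $a^\circ$, it uses $a^\circ$ instead. For small $\kappa$, stage 1 is not truncated and has full rank, so Assumptions 1–3 hold.

Apply Lemma 2 with $r=K$, $b_j^\circ=b_j$ and $\sigma_j^\circ=\sigma_j$. Let $\mathbf B$ be the matrix with rows $b_j^T$. The variance is constant and $H=\mathbf B^T\mathbf B$. Hence $E_L$ is the orthogonal complement of $\mathbf B\ker L$ in the column space of $\mathbf B$. It follows that $W^{(\kappa)}=|\Pi_{E_L}\xi|^2$ is a function of $\xi$ that does not depend on $m$.

For almost every $\xi$, no dose is truncated once $\kappa$ is small enough. In that case
$$\mathbf B=\sqrt m\,\Theta_\kappa X_K\Gamma_\kappa,$$
where $\Theta_\kappa$ is diagonal. Its entry for the $i$th center of a stage is $\mu'(\eta_j)/\omega_i$, so $\Theta_\kappa\to I$ as $\kappa\to0$. Since $\Gamma_\kappa\ker L\to\mathcal N$, we get $W^{(\kappa)}\to t_K^*$ almost surely along the chosen sequence. By Fatou's lemma, we can fix $\kappa$ with
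$$P(W^{(\kappa)}>c)\ge P(t_K^*>c)-e' .$$

As $m\to\infty$, Lemma 2 gives $W_L\xrightarrow{D}W^{(\kappa)}$. The portmanteau theorem, with $e'=e/(2K)$, completes the proof of Theorem 4. ∎

**Proof of Remark 3.** Take $K=2$ in the construction above, and round the stage 2 doses to a finite grid. Stage 1 has full rank, so $W^{(\kappa)}$ is continuous in these doses. By Fatou's lemma, a fine enough grid lowers $P(W^{(\kappa)}>c)$ by an arbitrarily small amount.

The rounded rule selects one of finitely many fixed designs. Under it, any event determined by the observed packages and outcomes has probability at most the sum of its probabilities under those fixed designs. The assumed equivalence to $(\hat\beta,\hat\Sigma)$ therefore holds under the rule as well. Finally, $\sqrt n(\hat\beta-\beta^*)$, $n\hat\Sigma$ and $(n\hat\Sigma)^{-1}$ are all $O_P(1)$, so the two Wald statistics differ by $o_P(1)$. ∎
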